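# How Many Bins Does a Mediator Need? Minimax Rates and Efficiency under Variable Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous mediators are often reduced to a few categories. The resulting bias is usually controlled by using many bins or by returning to the exact measurements. We determine what is lost when each subject's mediator is known only to lie in one of $K$ intervals and the cut points are chosen as well as possible. For the mediation and front-door functionals over Hölder classes, we obtain the minimax rate jointly in $n$ and $K$, with a logarithmic gap only on two boundary lines. Under mild smoothness, three bins give a root-$n$ asymptotically normal estimator, and any number of bins tending to infinity gives the efficiency of the undiscretized data. Two bins require strictly more smoothness. Off the boundary lines, efficiency is attainable if and only if $K/n^\tau\to\infty$, for an explicit exponent $\tau$. The optimal cut points are random, differ between subjects, and can be drawn before the study begins. Sequential adaptation does not improve the rate.

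## 1 Introduction

The mediation formula and the front-door formula both integrate an outcome regression against a conditional mediator density (Pearl, 1995, 2001). Replacing a continuous mediator by a few categories turns the integral into a sum, but it also changes the estimand. Ou and Nabi (2026) bound this change. With $K$ equal bins, their bound makes it negligible against sampling error when $K/n^{1/2}\to\infty$. Their corrected functional needs only $K/n^{1/4}\to\infty$, but it uses the exact mediator to fit the outcome regression and the within-bin means. When only fixed categories are recorded, point identification is generally lost (Cochran, 1968; Manski and Tamer, 2002; Liu, 2026). These results leave open how many categories valid and efficient inference requires.

Several literatures suggest varying the cut points across subjects. Random thresholds remove quantization bias in signal processing (Schuchman, 1964), and shifted survey brackets have been proposed for linear regression (Reguly, 2021, with Chan and Mátyás). In interval censoring, linear functionals are well understood, and one and two inspection times are known to behave differently (Birgé, 1999; Geskus and Groeneboom, 1999; Polyanskiy and Wu, 2019). The mediation functional is nonlinear, however. Even with exact data, root-$n$ estimation of such functionals requires a minimum of smoothness (Robins et al., 2008, 2009; Liu et al., 2017).

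The closest rate results concern information constraints. Acharya et al. (2022) give sharp bounds for testing a known discrete distribution from sequentially chosen $K$-valued messages. Hadar et al. (2019) study the communication needed to estimate a correlation. Butucea et al. (2023) find the rate for $\int f^2$ under interactive local privacy, and their exponent appears below in the case of equal smoothness, no covariates and fixed $K\ge3$. None of these treats a doubly robust functional whose nuisances have different smoothness, or the restriction of bins to intervals. That restriction turns out to change the rate.

Here we find the minimax rate over all cut-point designs and the number of bins needed for semiparametric efficiency. The estimator never uses an exact mediator value. It combines random cut points with multilevel sampling of the mediator range. The lower bound must compare two mixtures while the cut points adapt to the data. We handle this by choosing a prior whose posteriors remain strongly log-concave under every design.

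## 2 Target estimands

Let $O=(C,A,M,Y)$, with covariates $C\in[0,1]^d$, exposure $A\in\{a_0,a_1\}$, mediator $M\in(0,1]$ and outcome $|Y|\le1$. The case $d=0$ is allowed. For $j=0,1$, write $\mathbb I_j=\mathbb I(A=a_j)$ and $\pi_j(c)=p(A=a_j\mid C=c)$, and let $f_j(m\mid c)$ be the density of $M$ given $A=a_j,C=c$. With $\mu(m,c)=\mathbb E(Y\mid M=m,A=a_1,C=c)$, define

$$
\theta(c)=\int\mu(m,c)f_0(m\mid c)\,dm,\qquad \psi=\mathbb E\,\theta(C),\qquad \gamma=\mathbb E\{\mathbb I_0Y+\mathbb I_1\theta(C)\}.
$$

Under the usual causal assumptions, $\psi$ identifies $\mathbb E\,Y(a_1,M(a_0))$, and $\gamma$ identifies $\mathbb E\,Y(a_0)$ in the front-door model. We work with $\psi$ and return to $\gamma$ in Remark 3.3. When $M$ is observed exactly, the efficient influence function of $\psi$ is (Tchetgen Tchetgen and Shpitser, 2012)

$$
\phi=\mathbb I_1\omega(Y-\mu)+\mathbb I_0\nu(\mu-\theta)+\theta-\psi,\qquad \omega=\frac{f_0}{\pi_1f_1},\qquad \nu=\frac1{\pi_0}.
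$$

**Model.** Let $H^t$ be the Hölder space of functions whose derivatives up to order $\lceil t\rceil-1$ are bounded, the highest being Hölder with exponent $t+1-\lceil t\rceil$. Fix $\alpha,\beta>0$ and $B\ge2$, and put

$$
s=\alpha+\beta,\qquad s_-=\min(\alpha,\beta),\qquad s_+=\max(\alpha,\beta).
$$

The model $\mathcal P$ consists of the laws satisfying two conditions:

- The density of $C$ and the functions $\pi_0,\pi_1,f_0,f_1$ take values in $[1/B,B]$.
- The norms $\|\mu\|_{H^\alpha}$, $\|f_0\|_{H^\beta}$, $\|f_1\|_{H^\beta}$ and $\|\pi_1\|_{H^{s_+}}$ are at most $B$.

The density of $C$ need not be smooth. We assume throughout that $s>(1+d)/2$. Below this value, root-$n$ estimation is impossible even with the exact mediator (Remark 5.4). Constants $c>0$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $(\alpha,\beta,d,B)$.

**Designs.** Let $O_1,\dots,O_n$ be i.i.d., and let $U$ be an independent random seed. A *$K$-bin design* gives subject $i$ at most $K-1$ cut points and records

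$$
Z_i=(C_i,A_i,Y_i,\widetilde M_i),\qquad \widetilde M_i=1+\#\{\text{cut points of subject }i\text{ smaller than }M_i\}.
$$

The cut points may be any measurable function of $(U,Z_1,\dots,Z_{i-1},C_i,A_i,Y_i)$. The design is *prespecified* if they depend on $U$ alone. An estimator is a function of $(U,Z_1,\dots,Z_n)$. The minimax risk is

$$
\mathcal R_{n,K}=\inf_{\text{designs}}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P}\ \{\mathbb E_P(\widehat\psi-\psi)^2\}^{1/2}.
$$

## 3 The cost of coarsening

Let $\kappa=2$ if $K=2$ and $\kappa=1$ if $K\ge3$. Define

$$
\eta_{n,K}=(nK)^{-\frac{s}{2s_++\kappa}}+(n^2K)^{-\frac{s}{2s+d+2\kappa}}.
$$

The *boundary lines* are $s_-=\kappa/2$ and $s=\kappa+d/2$.

**Theorem 3.1.** *Off the boundary lines, uniformly in $n\ge2$ and $K\ge2$,*

$$
\mathcal R_{n,K}\asymp n^{-1/2}+\eta_{n,K},
$$

*and a prespecified design attains this rate. On the boundary lines the same lower bound holds, and the upper bound holds up to a factor $(\log n)^{5/2}$.*

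*If $K$ is fixed, $s_->\kappa/2$ and $s>\kappa+d/2$, then the estimator attaining the rate has a centered normal limit for $\sqrt n(\widehat\psi-\psi)$ at every $P\in\mathcal P$. The limiting variance can be estimated consistently.*

See Appendix A.8 for a proof. The table lists the conditions for the root-$n$ rate. That rate is unattainable if any inequality is strictly reversed.

| Information on the mediator | Condition for the root-$n$ rate |
|---|---|
| Exact value | $\alpha+\beta>(1+d)/2$ |
| Fixed $K\ge3$, best design | $\min(\alpha,\beta)>1/2$ and $\alpha+\beta>1+d/2$ |
| $K=2$, best design | $\min(\alpha,\beta)>1$ and $\alpha+\beta>2+d/2$ |

For example, take $d=0$ and $\alpha=\beta=3/4$. The best rate is $n^{-3/7}$ with two bins and $n^{-1/2}$ with three.

We next ask when discretization costs nothing to first order. Call a sequence of designs and estimators *efficient* if

$$
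\widehat\psi-\psi=\frac1n\sum_{i=1}^n\phi(O_i)+o_P(n^{-1/2})\quad\text{uniformly over }\mathcal P.
$$

Such an estimator is asymptotically equivalent to an efficient estimator computed from the exact mediators.

**Theorem 3.2.** *Suppose $s_-\ne1/2$ and $s\ne1+d/2$, and let*

$$
\tau=\frac{\max\{0,\ 1-2s_-,\ 2+d-2s\}}{2s}.
$$

*An efficient sequence of $K_n$-bin designs and estimators exists if and only if $K_n/n^\tau\to\infty$. In that case the designs can be prespecified, and $\operatorname{Var}\phi$ can be estimated uniformly consistently from the binned data.*

See Appendix A.9 for a proof. When $s_->1/2$ and $s>1+d/2$, the number of bins may grow arbitrarily slowly. At the other extreme, take $d=0$ and let $\beta\downarrow0$. Then $\tau$ tends to $1/2$ for $\alpha=1$ and to $1/4$ for $\alpha=2$. These are the two exponents that Ou and Nabi (2026) obtain without smoothness of the mediator density.

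**Remark 3.3.** Both theorems hold for the front-door functional $\gamma$, with its own efficient influence function; see Appendix A.10.

**Remark 3.4.** If all subjects share the same nonrandom cut points, every estimator has maximal risk $\gtrsim K^{-s}$; see Appendix A.10. Such designs need at least order $n^{1/(2s)}$ bins for the root-$n$ rate, and $1/(2s)>\tau$ always.

## 4 Estimation with random cut points

### 4.1 Unbiased moments from bins

At level $j\ge0$, put $w=2^{-j}$ and divide $(0,1]$ into *windows* of length $w$. Let $r=\lceil s_+\rceil$. Consider a window $I$ with halves $(t_0,t_1]$ and $(t_1,t_2]$. Let $\mathcal V_I$ be the space of functions that vanish outside $I$ and are polynomials of degree at most $2r$ on each half.

Draw $\tilde t_\ell$ uniformly from $(t_{\ell-1},t_\ell]$, independently of the data. For $g\in\mathcal V_I$, set

$$
\mathcal Dg=\sum_{\ell=1}^2\Big\{g(t_\ell)\,\mathbb I(t_{\ell-1}<M\le t_\ell)-\frac w2\,g'(\tilde t_\ell)\,\mathbb I(t_{\ell-1}<M\le\tilde t_\ell)\Big\}.\tag{1}
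$$

This is a local version of the synthetic-data transformation of Leurgans (1987). It uses five cut points, so we adapt it to $K$ as follows.

- If $K\ge6$, use (1). Let $k$ be the largest power of two with $5k\le K-1$. A subject can then be assigned $k$ windows.
- If $3\le K\le5$, choose one of the four terms of (1) at random and multiply it by four. This uses two cut points. Put $k=1$.
- If $K=2$, write (1) as a combination of five indicators $\mathbb I(M\le t)$, choose one term at random, and multiply it by five. Put $k=1$.

We keep the symbol $\mathcal D$ in all three cases. Always $k\ge K/10$. Let $\xi_I=\mathbb I(M\in I)$ if $K\ge3$, and $\xi_I=1$ if $K=2$.

**Lemma 4.1.** *The map $\mathcal D$ is linear, $\mathbb E(\mathcal Dg\mid O)=g(M)$, and $|\mathcal Dg|\lesssim\|g\|_\infty\xi_I$. If $K\ge6$, then also $|\mathcal Dg-g(M)|\lesssim\xi_I\inf_{a\in\mathbb R}\sup_I|g-a|$. The function $g$ may depend on $(C,A,Y)$.*

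See Appendix A.1. Two cut points can isolate a window, whereas one cannot. This is the source of the exponent $\kappa$.

### 4.2 Local approximations of the estimand

Divide $[0,1]^d$ into cubes $S$ of side $w$. A *cell* is a product $R=I\times S$, of volume $|R|=w^{1+d}$. Let $z_R(M,C)$ and $z_S(C)$ be the vectors of monomials of degree at most $r$, in coordinates that rescale $R$ and $S$ to unit cubes. Define

$$
G=\frac{\mathbb E(1_R\mathbb I_1z_Rz_R^\top)}{|R|},\qquad u=\frac{\mathbb E(1_R\mathbb I_1z_RY)}{|R|},\qquad H=\frac{\mathbb E(1_R\mathbb I_0z_Sz_R^\top)}{|R|},
$$

$$
\Gamma=\frac{\mathbb E(1_S\mathbb I_0z_Sz_S^\top)}{|S|},\qquad v=\frac{\mathbb E(1_Sz_S)}{|S|},\qquad \psi_R=|R|\,v^\top\Gamma^{-1}HG^{-1}u.
$$

Let $\psi_j=\sum_R\psi_R$, summed over the cells of level $j$. This is the value of sequential regression on piecewise polynomials. Let $\Delta_R=\sum_{R'\subset R}\psi_{R'}-\psi_R$, where $R'$ runs over the children of $R$ at level $j+1$. Then $\sum_R\Delta_R=\psi_{j+1}-\psi_j$.

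Collect the normalized integrands of these five moments, for $R$ and for its children, in a vector $X_R(O)$ with mean $x_R$. Then

$$
\psi_R=|R|F^\circ(x_R),\qquad \Delta_R=|R|F(x_R),
$$

for rational functions $F^\circ$ and $F$ that do not depend on $R$. The eigenvalues of $G$ and $\Gamma$ are bounded away from zero. Hence all $x_R$ lie in a fixed compact set near which $F^\circ$ and $F$ are smooth. We multiply both functions by a smooth cutoff equal to one near that set, so that they have bounded derivatives of every order.

As functions of $M$, the coordinates of $X_R$ that define $G,u,H$ belong to $\mathcal V_I$. The other coordinates do not involve $M$. Applying $\mathcal D$ to the former gives a vector $\widetilde X_R$ with mean $x_R$, which is observable for any subject assigned to $I$.

**Lemma 4.2.** *Uniformly over levels, cells and $P\in\mathcal P$,*

$$
|\psi_j-\psi|\lesssim w^s,\qquad|\Delta_R|\lesssim|R|w^s,\tag{2}
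$$

$$
|R||\widetilde X_R|\lesssim1_S(\xi_I+w),\qquad |R||\nabla F(x_R)\cdot\widetilde X_R|\lesssim w^{s_-}1_S(\xi_I+w).\tag{3}
$$

*For a subject assigned all windows of level $j$, put $\widetilde\phi_j=\sum_R|R|\nabla F^\circ(x_R)\cdot\widetilde X_R$. If $K\ge6$, then*

$$
|\widetilde\phi_j-\phi-\psi|\lesssim w^{\min(s_-,1)}.\tag{4}
$$

See Appendix A.2.

### 4.3 A multilevel design

Suppose $N$ subjects are assigned the same set $\mathcal W$ of $k'\le k$ windows, with independent randomization in $\mathcal D$. Let $L\ge2$ be an integer such that $L!$ divides $N$. For each $l\le L$, split the subjects into $l$ equal blocks, and let $\overline X_{R,l,i}$ be the mean of $\widetilde X_R$ in block $i$. The generalized jackknife (Schucany et al., 1971) gives

$$
\widehat F_R=\sum_{l=1}^L(-1)^{l-1}\binom Ll\,\frac1l\sum_{i=1}^lF(\overline X_{R,l,i}).
$$

**Lemma 4.3.** *If $\sigma^2=(Nw^{\kappa+d})^{-1}\le1$, then, with constants that may depend on $L$,*

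$$
|\mathbb E\widehat F_R-F(x_R)|\lesssim\sigma^{L+1},\qquad \operatorname{Var}\Big(\sum_{R:\,I\in\mathcal W}|R|\widehat F_R\Big)\lesssim\frac{k'w^{2-\kappa}(w^{2s_-}+\sigma^2)}N.
$$

See Appendix A.3.

There are too few subjects to examine every window at the fine levels. By (2), however, the increments there are small, so a random sample of windows suffices. This is the principle of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), applied here to the placement of cut points.

Let $\varrho=\eta_{n,K}+n^{-1/2}/\log n$, and let $J$ be the largest integer with $2^{-Js}\ge\varrho$. Choose $\epsilon\in(0,1/2]$ and a base level $j_0<J$ with $2^{j_0}\le k$. For $j_0\le j<J$ and $w=2^{-j}$, set

$$
\epsilon_j=\frac{\epsilon}{4\min(j+1,J-j)^2},\qquad k_j=\min(k,2^j),\qquad T_j^*=nk\,w^{s+\kappa+d/2}.
$$

Let $T_j$ be the largest power of two not exceeding $\min\{2^j,\max(k_j,T_j^*)\}$. Since $\sum_j\epsilon_j<\epsilon$, the following steps can use disjoint sets of subjects.

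1. Assign all windows of level $j_0$ to a base group of $\lfloor(1-\epsilon)n\rfloor$ subjects. With $\overline X_R$ the group mean of $\widetilde X_R$, put $\widehat\psi_{j_0}=\sum_R|R|F^\circ(\overline X_R)$.
2. For each $j_0\le j<J$, divide $(0,1]$ into $T_j$ equal strata. Independently draw one window of level $j$ uniformly from each stratum.
3. From left to right, divide the drawn windows into $T_j/k_j$ sets of size $k_j$. Give each set its own group of $N_j$ subjects, where $N_j$ is the largest multiple of $L!$ not exceeding $\epsilon_jnk_j/T_j$.

The design is prespecified. The estimator is

$$
\widehat\psi=\widehat\psi_{j_0}+\sum_{j=j_0}^{J-1}\widehat\Delta_j,\qquad \widehat\Delta_j=\frac{2^j}{T_j}\sum_{R:\,I\text{ drawn at level }j}|R|\widehat F_R.\tag{5}
$$

**Lemma 4.4.** *There is an $L$ depending only on $(\alpha,\beta,d)$ such that, for $n\ge n_0(\epsilon)$, all $K\ge2$ and $j_0\le j_1<J$,*

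$$
\sup_{P\in\mathcal P}\mathbb E\Big\{\sum_{j=j_1}^{J-1}\widehat\Delta_j-(\psi-\psi_{j_1})\Big\}^2\lesssim\epsilon^{-2}\Big(\varrho^2+\frac{2^{-cj_1}}n\Big)
$$

*off the boundary lines. On those lines, the bound has the additional term $\epsilon^{-2}(\log n)^5/(nK)$.*

See Appendix A.4.

## 5 Lower bounds

Under a reference law $P_*$, let $C$ and $M$ be uniform, $A$ a fair coin and $Y$ a fair sign, all independent. Fix a nonzero smooth function $\varphi(m,c)$, supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi(m,c)\,dm=0$ for every $c$.

For dyadic $w\le1/4$, rescale the argument of $\varphi$ to each of the $q=w^{-1-d}/2$ cells with $I\subset(1/4,3/4]$, and call the result $\varphi_R$. For $\lambda\in[-1,1]^q$, put $\zeta_\lambda=\sum_R\lambda_R\varphi_R$. Consider the law whose density with respect to $P_*$ is

$$
1+e\,\zeta_\lambda(M,C),\qquad e=b_0\mathbb I_0+b_1\mathbb I_1Y.
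$$

It has $\pi_1=1/2$, $f_1=1$, $f_0=1+b_0\zeta_\lambda$ and $\mu=b_1\zeta_\lambda$. Therefore

$$
\psi=b_0b_1\|\varphi\|_2^2\,|\lambda|^2/(2q).\tag{6}
$$

Let $\mathcal P_w$ be the set of these laws with $0\le b_0\le c_0w^\beta$ and $0\le b_1\le c_0w^\alpha$. Since $\|\zeta_\lambda\|_{H^t}\lesssim w^{-t}$ for $t=\alpha,\beta$, we have $\mathcal P_w\subset\mathcal P$ for a small constant $c_0\le1/2$.

Fix a design and a history $\mathcal H_{i-1}=(U,Z_1,\dots,Z_{i-1})$. Write $\mathbb E_*$ for expectation over $O_i\sim P_*$ with this history held fixed. Define $V_i\in\mathbb R^q$ by $V_{i,R}=\mathbb E_*\{\varphi_R(M_i,C_i)\mid Z_i\}$. Relative to its law under $P_*$, the record $Z_i$ has density

$$
1+e_i\langle\lambda,V_i\rangle\in[1/2,3/2].\tag{7}
$$

**Lemma 5.1.** *Let $\Lambda=8w^{\kappa+d}$ and $\mathcal T=4Kw^\kappa$. For every $K$-bin design, every history and every $y\in\mathbb R^q$,*

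$$
\mathbb E_*\langle y,V_i\rangle^2\le\Lambda|y|^2,\qquad \mathbb E_*|V_i|^2\le\mathcal T,\qquad \mathbb E_*\langle\mathbf 1,V_i\rangle^2\le\mathcal T.\tag{8}
$$

See Appendix A.5.

When $\alpha\ne\beta$, the rougher perturbation can be large enough to detect, so it must be present under both hypotheses. Let $\Pi$ be the standard Gaussian law conditioned on $[-1,1]^q$. Let $\mathbb P$ be the law of $\mathcal H_n$ when $\lambda\sim\Pi$. Let $\mathbb P'$ be the same law with the smaller of $b_0,b_1$ replaced by zero.

**Lemma 5.2.** *If the first two bounds in (8) hold for some $\Lambda$ and $\mathcal T$, then*

$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le16\,n^2b_0^2b_1^2\,\Lambda\mathcal T.
$$

See Appendix A.6. The product of an operator norm and a trace also appears in Acharya et al. (2022), where one hypothesis is a single known law. Here both are mixtures, and an adaptive design can make their posteriors strongly dependent across cells. The proof uses the fact that (7) is affine in $\lambda$, so every likelihood is log-concave.

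**Lemma 5.3.** *For every $K$-bin design, estimator and dyadic $w\le1/4$, there is $P\in\mathcal P_w$ such that, with probability at least $2/5$,*

$$
|\widehat\psi-\psi|\ge c\min\Big\{w^s,\ \frac{w^{s_-}}{\sqrt{nKw^\kappa}}+\frac1{\sqrt{n^2Kw^{2\kappa+d}}}\Big\}.\tag{9}
$$

See Appendix A.7.

**Remark 5.4.** For $\kappa=1$, the proof of the first two bounds in (8) does not use that the bins are intervals. Thus $n^{-1/2}+(n^2K)^{-s/(2s+d+2)}$ is a lower bound for arbitrary adaptive partitions into $K$ measurable sets. The remaining term of $\eta_{n,K}$ is dominated by this quantity when $s_->1/2$ or $|\alpha-\beta|\le d/2$. In those cases, off the boundary lines and for $K\ge3$, cut points are rate optimal among all partitions.

With the exact mediator, the same two bounds hold with $\Lambda=w^{1+d}$ and $\mathcal T=1$. The argument then gives the lower bound $n^{-2s/(2s+1+d)}$ for every $s>0$, as in Robins et al. (2009).

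## 6 Discussion

Coarsening bias depends on whether subjects share their cut points as well as on how many bins there are. A common fixed partition needs polynomially many bins for the root-$n$ rate. Under mild smoothness, subject-specific partitions need three, and they become fully efficient as the number grows. The results apply when cut points can be chosen at collection or release, as with survey brackets, inspection times or coarsened data files. They do not repair data already reduced to a common partition.

Several questions remain. We have not determined the logarithmic factors on the boundary lines, or the rate for non-interval partitions outside the cases in Remark 5.4. The mediator is scalar and bounded, and the design uses the smoothness exponents. The construction aims at optimal rates, and we have not studied its finite-sample performance.

## Appendix A: Proofs

### A.1 Lemma 4.1

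For $M\in(t_{\ell-1},t_\ell]$,

$$
\frac w2\,\mathbb E\{g'(\tilde t_\ell)\mathbb I(M\le\tilde t_\ell)\mid O\}=\int_M^{t_\ell}g'=g(t_\ell)-g(M).
$$

Hence (1) is conditionally unbiased. Markov's inequality for polynomials gives $w\sup|g'|\lesssim\sup|g-a|$ on each half, for every constant $a$. Taking $a=0$ bounds all coefficients in (1) by $O(\|g\|_\infty)$. On the half containing $M$, the difference between (1) and $g(M)$ is at most $w\sup|g'|$, which gives the last bound.

Selecting and rescaling one term preserves linearity and the conditional mean. When $K\ge3$, every term vanishes for $M\notin I$. ∎

### A.2 Lemma 4.2

Consider least squares projection onto polynomials of degree at most $r$, under $1_R\mathbb I_1\,dP$ or $1_S\mathbb I_0\,dP$. The normalized Gram matrices have eigenvalues bounded above and below, so these projections are bounded in the supremum norm. They reproduce polynomials. By Taylor's theorem, they therefore approximate bounded subsets of $H^t$ to order $w^t$ for $t\le s_+$.

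Put $\theta_I(c)=w^{-1}\int_I\mu f_0\,dm$. The norms of $\nu$ in $H^{s_+}$, of $\omega$ in $H^\beta$ and of $\theta_I$ in $H^{s_-}$ are uniformly bounded. Define

$$
\mu_R=z_R^\top G^{-1}u,\quad \nu_S=z_S^\top\Gamma^{-1}v,\quad \omega_R=z_R^\top G^{-1}H^\top\Gamma^{-1}v,\quad \theta_R=z_S^\top\Gamma^{-1}HG^{-1}u.
$$

These are the projections of $\mu$, $\nu$, $\omega\nu_S/\nu$ and $w^{-1}\int_I\mu_Rf_0\,dm$, respectively. For the third, use the identity $\pi_0f_0\nu=\pi_1f_1\omega$. Consequently, on $R$,

$$
|\mu_R-\mu|\lesssim w^\alpha,\qquad|\nu_S-\nu|\lesssim w^{s_+},\qquad|\omega_R-\omega|+|\theta_R-\theta_I|\lesssim w^{s_-}.\tag{10}
$$

Since $\psi_R=\mathbb E(1_R\mathbb I_0\nu_S\mu_R)$,

$$
\begin{aligned}
\psi_R-\mathbb E(1_R\mathbb I_0\nu\mu)={}&w\,\mathbb E\{1_S\mathbb I_0(\nu_S-\nu)\theta_I\}+\mathbb E\{1_R\mathbb I_1\omega(\mu_R-\mu)\}\\
&+\mathbb E\{1_R\mathbb I_0(\nu_S-\nu)(\mu_R-\mu)\}.
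\end{aligned}
$$

By orthogonality, we may subtract a Taylor polynomial from $\theta_I$ in the first term and from $\omega$ in the second. The three terms are then bounded by constant multiples of $|R|w^{s_++s_-}$, $|R|w^{\beta+\alpha}$ and $|R|w^{s_++\alpha}$. Each is at most $|R|w^s$. The quantities $\mathbb E(1_R\mathbb I_0\nu\mu)$ are additive over cells and sum to $\psi$. This proves (2).

The first bound in (3) follows from Lemma 4.1 and $|R|/|S|=w$. For the second, differentiation of $v^\top\Gamma^{-1}HG^{-1}u$ gives

$$
|R|\nabla F^\circ(x_R)\cdot X_R=1_R\{\mathbb I_1\omega_R(Y-\mu_R)+\mathbb I_0\nu_S\mu_R\}+w1_S\theta_R(1-\mathbb I_0\nu_S).\tag{11}
$$

The first part comes from $(G,u,H)$ and the second from $(\Gamma,v)$. Put $\Phi=\mathbb I_1\omega(Y-\mu)+\mathbb I_0\nu\mu$. By (10), the two parts equal

$$
1_R\{\Phi+O(w^{s_-})\}\qquad\text{and}\qquad w1_S\{\theta_I(1-\mathbb I_0\nu)+O(w^{s_-})\}.
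$$

Both leading terms are additive over children, so they cancel in $|R|\nabla F(x_R)\cdot X_R$. What remains is an element of $\mathcal V_I$ bounded by $O(w^{s_-})1_S$, plus a term free of $M$ bounded by $O(w^{1+s_-})1_S$. By linearity, passing to $\widetilde X_R$ applies $\mathcal D$ to the former. Lemma 4.1 now gives (3).

Summed over all cells, the leading terms of (11) equal $\Phi+\theta(1-\mathbb I_0\nu)=\phi+\psi$. As $m$ varies over a window, $\Phi$ oscillates by $O(w^{\min(s_-,1)})$. The last bound of Lemma 4.1 gives (4). ∎

### A.3 Lemma 4.3

By (3), both $\sup|\widetilde X_R|$ and $\mathbb E|\widetilde X_R|^2$ are $O(w^{-\kappa-d})$. Let $\overline X$ be the mean of a block of size $N'=N/l$. Bernstein's inequality gives $\mathbb E|\overline X-x_R|^p\lesssim\sigma^p$ for each fixed $p$.

**Bias.** Expand $F(\overline X)$ about $x_R$ to order $L$. The remainder has expectation $O(\sigma^{L+1})$, and the linear term has mean zero. A central moment of $\overline X$ of order $p\in[2,L]$ is a polynomial in $1/N'=l/N$, of degree at most $p-1$ and with no constant term. These terms cancel in $\widehat F_R$ because

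$$
\sum_{l=1}^L(-1)^{l-1}\binom Ll\,l^i=\mathbb I(i=0),\qquad 0\le i<L.
$$

**Variance.** The number of blocks is bounded, so it suffices to treat $W=\sum_R|R|F(\overline X_R)$ for one block, with the sum over cells whose window is in $\mathcal W$. Put $y_R=\overline X_R-\widetilde X_{1,R}/N'$ and $W_1=\sum_R|R|F(y_R)$. The variable $W_1$ does not depend on the first subject. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and symmetry give $\operatorname{Var}W\le N'\,\mathbb E(W-W_1)^2$.

Since $|\widetilde X_{1,R}|/N'\lesssim\sigma^2$, Taylor's theorem gives

$$
N'|F(\overline X_R)-F(y_R)|\lesssim|\nabla F(x_R)\cdot\widetilde X_{1,R}|+(|y_R-x_R|+\sigma^2)|\widetilde X_{1,R}|.
$$

Here $y_R$ is independent of the first subject and $\mathbb E|y_R-x_R|^2\lesssim\sigma^2$. Condition on the first subject, and apply Minkowski's inequality and (3). This yields

$$
\mathbb E(W-W_1)^2\lesssim\frac{w^{2s_-}+\sigma^2}{N'^2}\ \mathbb E\Big\{\sum_{I\in\mathcal W}(\xi_I+w)\Big\}^2.
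$$

For $K\ge3$ the windows are disjoint and $k'w\le1$, so the last expectation is $O(k'w)$. For $K=2$ we have $k'=1$, and it is $O(1)$. In both cases it is $O(k'w^{2-\kappa})$. ∎

### A.4 Lemma 4.4

Note that $J\lesssim\log n$ and $\epsilon_j\gtrsim\epsilon/(\log n)^2$. From the definition of $T_j$:

- If $T_j>k_j$, then $k_j=k$ and $T_j\le\min(1/w,T_j^*)$.
- If $T_j<2^j$, then $T_j\ge T_j^*/2$.

**Group sizes.** We claim that for some $\delta>0$ and all large $n$,

$$
\frac{T_j}{nk_jw^{\kappa+d}}\le n^{-2\delta}.\tag{12}
$$

Suppose first that $T_j=k_j$, and use $w\ge\varrho^{1/s}$. For $\kappa=1$, the claim follows from $\varrho\ge n^{-1/2}/\log n$ and $2s>1+d$. For $\kappa=2$, it follows from $\varrho\gtrsim n^{-2s/(2s+d+4)}$ and $2s>d$.

If $T_j>k_j$, the left side of (12) is at most $\min\{n^{-1}w^{-1-\kappa-d},\,w^{s-d/2}\}$. The first entry is at most $n^{-1/2}$ when $w\ge n^{-1/(2+2\kappa+2d)}$. Otherwise the second entry is polynomially small. This proves (12).

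Hence, for $n\ge n_0(\epsilon)$, we have $N_j\asymp\epsilon_jnk_j/T_j$ and $\sigma_j^2=(N_jw^{\kappa+d})^{-1}\le n^{-\delta}$. Choose $L\ge\max(2,2/\delta)$, so that $\sigma_j^{L+1}\le1/n$.

**One level.** By Lemma 4.3, the mean of $\widehat\Delta_j$ given the drawn windows is

$$
\frac1{T_jw}\sum_{I\text{ drawn}}\ \sum_S\Delta_{I\times S}+O(1/n).
$$

The leading term has mean $\psi_{j+1}-\psi_j$. By (2) and independence of the strata, its variance is $O(w^{2s}/T_j)$. It is nonrandom when $T_j=2^j$. Given the windows, the $T_j/k_j$ groups are independent, so Lemma 4.3 bounds the conditional variance by $O\{(w^{2s_-}+\sigma_j^2)/(T_jN_jw^\kappa)\}$. Thus

$$
\operatorname{Var}\widehat\Delta_j\lesssim\frac{w^{2s}}{T_j}\mathbb I(T_j<2^j)+\frac{w^{2s_--\kappa}}{\epsilon_jnk_j}+\frac{T_j}{(\epsilon_jnk_j)^2w^{2\kappa+d}}+\frac1{n^2}.
$$

We have $1/k_j\le10/K+w^\kappa$, because $k_j<k$ forces $\kappa=1$ and $k_j=1/w$. Using this, the two properties of $T_j$, and the consequence $nw^{\kappa+d}\ge n^{2\delta}$ of (12), we obtain

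$$
\epsilon_j^2\operatorname{Var}\widehat\Delta_j\lesssim\frac{w^{2s_-}}n+\frac{w^{2s_--\kappa}}{nK}+\frac{w^{s-\kappa-d/2}}{nK}+\frac{w^{-2\kappa-d}}{n^2K}+n^{-1-2\delta}.\tag{13}
$$

**Summation.** Put $w_J=2^{-J}$. Since $w_J^s\ge\eta_{n,K}$,

$$
(nK)^{-1}\le w_J^{2s_++\kappa},\qquad (nK)^{-1}\le(n^2K)^{-1/2}\le w_J^{s+\kappa+d/2}.
$$

At $w=w_J$, each of the second, third and fourth terms of (13) is therefore at most $w_J^{2s}\lesssim\varrho^2$.

Multiply (13) by $\epsilon_j^{-2}=16\epsilon^{-2}\min(j+1,J-j)^4$ and sum over $j_1\le j<J$.

- A term with a positive power of $w$ decays geometrically in $j$. It contributes $O(\epsilon^{-2}2^{-cj_1}/n)$.
- A term with a negative power decays geometrically in $J-j$. It contributes $O(\epsilon^{-2}\varrho^2)$.
- The last term contributes $O(\epsilon^{-2}J^5n^{-1-2\delta})=O(\epsilon^{-2}\varrho^2)$.
- The second or third term has power zero only on a boundary line. It then contributes $O(\epsilon^{-2}J^5/(nK))$.

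The levels are independent, so their variances add. The total bias is $O(J/n+w_J^s)=O(\varrho)$ by (2). ∎

### A.5 Lemma 5.1

Condition on $(C_i,A_i,Y_i)$. The bins $\mathcal B$ are then fixed, and $M_i$ is uniform under $P_*$. The conditional second moment of $\langle y,V_i\rangle$ is

$$
\sum_{\mathcal B}|\mathcal B|^{-1}\Big(\int_{\mathcal B}\zeta_y(m,C_i)\,dm\Big)^2,\tag{14}
$$

where null bins are omitted.

Jensen's inequality gives $\mathbb E_*\langle y,V_i\rangle^2\le\int\zeta_y^2\le w^{1+d}|y|^2$. Next, $|\int_{\mathcal B}\varphi_R\,dm|\le w$ and $\sum_R|\int_{\mathcal B}\varphi_R\,dm|\le|\mathcal B|$. Each bin therefore contributes at most $w$ to $\mathbb E_*|V_i|^2$.

Since $\mathcal B$ is an interval, it cuts at most two windows, and each complete window integrates to zero. Hence $|\int_{\mathcal B}\zeta_{\mathbf 1}\,dm|\le\min(|\mathcal B|,2w)$, and (14) is at most $2Kw$ for $y=\mathbf 1$. This proves (8) for $\kappa=1$.

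Now let $K=2$. All the integrals vanish unless the cut point lies in $[1/4,3/4]$. In that case both bins have length at least $1/4$. At most one $\varphi_R$ has a nonzero integral over either bin, and its cube contains $C_i$. Thus $|V_i|^2$ has conditional mean at most $8w^2$, and (14) is at most $8w^2\max_{R:\,C_i\in S}y_R^2$. Averaging over $C_i$ gives the three bounds. ∎

### A.6 Lemma 5.2

We use the following case of the inequality of Brascamp and Lieb (1976). If a probability density is proportional to $\exp(-|\lambda|^2/2)$ times a log-concave function, then its covariance matrix is at most the identity.

Exponential tilts of such a law $\Pi'$ have the same form. Its centered log moment generating function at $y$ is therefore at most $|y|^2/2$. Let $\Pi''$ be any other law, and apply the variational inequality for relative entropy with $y$ equal to the difference of the two means. This gives

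$$
|\operatorname{mean}(\Pi'')-\operatorname{mean}(\Pi')|^2\le2\operatorname{KL}(\Pi''\,\|\,\Pi').\tag{15}
$$

Let $b_+\ge b_-$ be the two amplitudes. Call the exposure level with amplitude $b_-$ the *weak arm* and the other the *strong arm*. Under $\mathbb P'$, the factor $e_i$ is replaced by $e_i'$, which equals $e_i$ on the strong arm and zero on the weak arm.

Let $\Pi_i$ and $\Pi_i'$ be the posteriors given $\mathcal H_i$ under the two hypotheses, with means $\bar\lambda_i$ and $\bar\lambda'_i$. Each likelihood is a product of positive affine functions of $\lambda$. The covariance bound and (15) therefore apply to both posteriors, for every history. Write

$$
p_{i,\lambda}=1+e_i\langle\lambda,V_i\rangle,\qquad p_i=1+e_i\langle\bar\lambda_{i-1},V_i\rangle,\qquad p'_i=1+e'_i\langle\bar\lambda'_{i-1},V_i\rangle.
$$

The last two are the predictive densities of $Z_i$. All three are at least $1/2$, and each gives mass $1/2$ to each arm. For any two of them, $p$ and $\tilde p$, and either arm $\mathcal A$,

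$$
0\le\mathbb E_*\{1_{\mathcal A}\,p\log(p/\tilde p)\}\le2\,\mathbb E_*\{1_{\mathcal A}(p-\tilde p)^2\}.\tag{16}
$$

Below, $\mathbb E$ denotes joint expectation over $\lambda$ and the history under the first hypothesis. The covariance bound and (8) give

$$
\mathbb E\big\{\mathbb E_*\langle\lambda-\bar\lambda_{i-1},V_i\rangle^2\mid\mathcal H_{i-1}\big\}\le\mathcal T.\tag{17}
$$

**Step 1: movement of the posterior.** By Bayes' rule, $\log(d\Pi_i/d\Pi)=\sum_{t\le i}\log(p_{t,\lambda}/p_t)$. By (16) and (17), each summand has expectation at most $2b_+^2\mathcal T$. The prior has mean zero, so (15) gives

$$
\mathbb E|\bar\lambda_i|^2\le4nb_+^2\mathcal T.\tag{18}
$$

**Step 2: distance between the two posteriors.** On the strong arm the two likelihood factors coincide. On the weak arm the second likelihood factor equals one. Hence

$$
\log\frac{d\Pi_i}{d\Pi'_i}(\lambda)=\sum_{t\le i}\Big\{1_{\text{weak}}(A_t)\log\frac{p_{t,\lambda}}{p_t}-1_{\text{strong}}(A_t)\log\frac{p_t}{p'_t}\Big\}.
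$$

The first term in braces has expectation at most $2b_-^2\mathcal T$, by (16) and (17). The subtracted term does not involve $\lambda$, and $Z_t$ has predictive density $p_t$. Its expectation is nonnegative by (16). Thus $\mathbb E\operatorname{KL}(\Pi_i\|\Pi_i')\le2nb_-^2\mathcal T$, and (15) gives

$$
\mathbb E|\bar\lambda_i-\bar\lambda'_i|^2\le4nb_-^2\mathcal T.\tag{19}
$$

**Step 3: divergence of the records.** On the strong arm, $|p_i-p'_i|=b_+|\langle\bar\lambda_{i-1}-\bar\lambda'_{i-1},V_i\rangle|$. On the weak arm, $|p_i-p_i'|=b_-|\langle\bar\lambda_{i-1},V_i\rangle|$. The chain rule, (16) and the first bound in (8) give

$$
\operatorname{KL}(\mathbb P\|\mathbb P')\le2\Lambda\sum_{i=1}^n\mathbb E\big\{b_+^2|\bar\lambda_{i-1}-\bar\lambda'_{i-1}|^2+b_-^2|\bar\lambda_{i-1}|^2\big\}.
$$

Substituting (18) and (19) completes the proof. ∎

### A.7 Lemma 5.3

Put the amplitude $b_+=c_0w^{s_-}$ on the arm with the smaller smoothness exponent. On the other arm, compare an amplitude $b_-$ with zero. By (6), $\psi=0$ under the second hypothesis. We use two comparisons, with $c'>0$ a small constant.

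First, fix $\lambda=\mathbf 1$ and take $b_-=c'\min\{w^{s_+},(nKw^\kappa)^{-1/2}\}$. The chain rule, (16) and the third bound in (8) bound the divergence by $2nb_-^2\mathcal T\le1/50$. Under the first hypothesis, $\psi\asymp b_+b_-$.

Second, draw $\lambda\sim\Pi$ and take $b_-=c'\min\{w^{s_+},w^{-s_-}(n^2Kw^{2\kappa+d})^{-1/2}\}$. Lemma 5.2 bounds the divergence by $1/50$. Each coordinate of $\lambda$ has density at most one, so $\Pi(|\lambda_R|<1/40)\le1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the coordinates have modulus at least $1/40$. On that event, (6) gives $\psi\ge c\,b_+b_-$.

In either comparison, Pinsker's inequality bounds the total variation distance by $1/10$. Consider the test that rejects $\psi=0$ when $\widehat\psi\ge c\,b_+b_-/2$. Its two error probabilities sum to at least $9/10$. After removing the exceptional prior event, some $P\in\mathcal P_w$ has $|\widehat\psi-\psi|\ge c\,b_+b_-/2$ with probability at least $2/5$. The larger of the two values of $b_+b_-$ gives (9). ∎

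### A.8 Theorem 3.1

**Lower bound.** Choose a dyadic $w\le1/4$ with $w\asymp\eta_{n,K}^{1/s}$. The right side of (9) is then of order $\eta_{n,K}$. For the term $n^{-1/2}$, compare $P_*$ with the law of relative density $1+\mathbb I_1Y/(2\sqrt n)$. Their values of $\psi$ differ by $1/(2\sqrt n)$. The divergence between the two full samples is at most $1/8$, and the design cannot increase it.

**Upper bound.** Let $N$ be the size of the base group. A second-order Taylor expansion and the moment bounds in Appendix A.3 give

$$
\Big\|\widehat\psi_{j_0}-\psi_{j_0}-\frac1N\sum_{i\in\text{base}}(\widetilde\phi_{j_0,i}-\mathbb E\widetilde\phi_{j_0})\Big\|_{L_2}\le\frac{C_{j_0}}N,\tag{20}
$$

uniformly in $P$ and $K$, where $C_{j_0}$ may depend on $j_0$. Take $j_0=0$ and $\epsilon=1/2$. Then $\widetilde\phi_0$ is bounded, so the base error is $O(n^{-1/2})$. Lemma 4.4 with $j_1=0$ gives the stated bounds for large $n$. For bounded $n$, use $\widehat\psi=0$.

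**Normal limit.** Under the stated conditions, $\varrho=o(n^{-1/2})$. For each fixed $j$ and large $n$, we have $T_j=2^j$ and $\epsilon_j=1/\{8(j+1)^2\}$. The windows and their grouping are then nonrandom.

The jackknife weights sum to one. By the delta method, the base estimator and each fixed $\widehat\Delta_j$ are therefore asymptotically normal at the root-$n$ scale. Call their limiting variances $v_{\rm base}$ and $v_j$. They are independent, and (13) gives $v_j\lesssim2^{-cj}$.

By Lemma 4.4, the levels $j\ge j_1$ contribute mean squared error $O(2^{-cj_1}/n)+o(1/n)$. Letting $n\to\infty$ and then $j_1\to\infty$ gives

$$
\sqrt n(\widehat\psi-\psi)\rightsquigarrow N\Big(0,\ v_{\rm base}+\sum_{j\ge0}v_j\Big).
$$

The delta-method estimate of each variance is uniformly consistent, since the summands are bounded at a fixed level. Summing these estimates up to a level that grows slowly enough estimates the total consistently. ∎

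### A.9 Theorem 3.2

Write $P_n$ for the average over all $n$ subjects.

**Sufficiency.** The condition $K_n/n^\tau\to\infty$ is equivalent to $K_n\to\infty$ together with $\eta_{n,K_n}=o(n^{-1/2})$. It implies $\varrho=o(n^{-1/2})$. Fix $\epsilon$ and $j_0$. For large $n$ we have $K_n\ge6$, $2^{j_0}\le k$ and $j_0<J$.

The average of $\phi$ over the base group differs from $P_n\phi$ by $O(\sqrt{\epsilon/n})$ in $L_2$. Combining this with (4), (20) and Lemma 4.4 gives

$$
\limsup_n\ \sup_{P\in\mathcal P}\ n\,\mathbb E(\widehat\psi-\psi-P_n\phi)^2\lesssim\epsilon+2^{-2j_0\min(s_-,1)}+\epsilon^{-2}2^{-cj_0}.
$$

The right side tends to zero if we let $j_0\to\infty$ and then $\epsilon\to0$.

Let $\widehat V$ be the sample variance, in the base group, of $\sum_R|R|\nabla F^\circ(\overline X_R)\cdot\widetilde X_{i,R}$. For fixed $(\epsilon,j_0)$, it is uniformly consistent for $\operatorname{Var}\widetilde\phi_{j_0}$. By (4), this differs from $\operatorname{Var}\phi$ by $O(2^{-j_0\min(s_-,1)})$. A diagonal choice of $(\epsilon,j_0)$ gives both efficiency and consistency of $\widehat V$.

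**Necessity.** Suppose that $\widehat\psi$ is efficient and that $K_n/n^\tau$ is bounded along a subsequence. A two-bin design is also a three-bin design, so we may assume $K_n\ge3$.

At $P_*$ the influence function is $\phi_*=2\mathbb I_1Y$, which does not involve $M$. Hence $\check\psi=\widehat\psi-P_n\phi_*$ is an estimator based on the binned records. For $P\in\mathcal P_w$, we have $\mathbb E_P\phi_*=b_1\int\zeta_\lambda=0$ and $\|\phi-\phi_*\|_\infty\lesssim w^{s_-}$. Efficiency gives

$$
\check\psi-\psi=P_n(\phi-\phi_*)+o_P(n^{-1/2}).
$$

By Chebyshev's inequality, there is a constant $C_1$ with the following property. For each $t>0$ and all large $n$, uniformly in $w$ and $P\in\mathcal P_w$,

$$
\Pr\big\{|\check\psi-\psi|\le(C_1w^{s_-}+t)\,n^{-1/2}\big\}\ge4/5.\tag{21}
$$

If $\tau>0$, then $\eta_{n,K_n}\gtrsim n^{-1/2}$ along the subsequence. Take $w\asymp\eta_{n,K_n}^{1/s}$, which tends to zero. Lemma 5.3 applied to $\check\psi$ contradicts (21) for small $t$.

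If $\tau=0$, then $K_n\le K_0$ along the subsequence, for some $K_0$. For fixed $w$ and large $n$, Lemma 5.3 gives an error of at least $c\,w^{s_-}(nK_0w)^{-1/2}$ with probability at least $2/5$. Choose $w$ so that $c(K_0w)^{-1/2}>2C_1$, and take $t=C_1w^{s_-}$. This again contradicts (21). ∎

### A.10 Remarks 3.3 and 3.4

**The front-door functional.** Estimate $\mathbb E(\mathbb I_0Y)$ by its mean in the base group. For $\mathbb E\{\mathbb I_1\theta(C)\}$, use the construction of Section 4 with

$$
v=|S|^{-1}\mathbb E(1_S\mathbb I_1z_S),\qquad\nu=\pi_1/\pi_0,\qquad\omega=f_0/f_1.
$$

The identity $\pi_0f_0\nu=\pi_1f_1\omega$ and all smoothness bounds remain valid. In (11), the factor $1-\mathbb I_0\nu_S$ becomes $\mathbb I_1-\mathbb I_0\nu_S$. The proofs are otherwise unchanged, with influence function

$$
\mathbb I_0Y+\mathbb I_1\omega(Y-\mu)+\mathbb I_0\nu(\mu-\theta)+\mathbb I_1\theta-\gamma.
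$$

Every law used in the lower bounds has $\gamma=\psi/2$. In Appendix A.9, take $\phi_*=Y$.

**Common cut points.** Choose a dyadic $w\asymp1/K$ with $w\le1/(4K)$. At least half of the windows in $(1/4,3/4]$ contain no cut point. Set $\lambda_R=1$ for the cells over those windows and $\lambda_R=0$ elsewhere. Take $b_0=c_0w^\beta$ and $b_1=c_0w^\alpha$.

Then $\langle\lambda,V_i\rangle=0$, so the records have the same law as under $P_*$. By (6), the two values of $\psi$ differ by a quantity of order $K^{-s}$. ∎
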